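# Regression methods for stochastic control problems: removing the amplification factor

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C40, 65C05, 62G08.

*Key words and phrases.* Stochastic control, regression Monte Carlo, error propagation.

**Abstract.** Belomestny, Kolodko and Schoenmakers proved that a regression estimator with one-step error $\varepsilon_M$ solves a control problem with $T$ dates up to an error $O(\lambda_M^T\varepsilon_M)$. Here $M$ is the sample size and $\lambda_M$ measures the size of the regression weights. We construct a correction procedure for arbitrary signed weights which turns this multiplicative loss into an additive one. For symmetric estimators the $L_2$ error of the value functions and of the resulting strategy becomes $O(\varepsilon_M+\lambda_M/\sqrt M)$, with $O(TM)$ simulated transitions. The constant is polynomial in $T$ and in a stability constant of the controlled process, and only the true continuation functions need to be approximable. We also find the exact loss of the uncorrected least squares method. With $K$ basis functions and likelihood ratios of covering exponent $\nu>2$, it is $K^{1/2-1/\nu}$ per date.

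## 1 Introduction

The regression algorithms of Longstaff and Schwartz (2001) and Tsitsiklis and Van Roy (2001) are standard tools for optimal stopping. Belomestny, Kolodko and Schoenmakers (2009), cited below as BKS, carried them over to controlled Markov processes. One simulates under a reference measure and accounts for the control by a likelihood ratio, so that one sample serves all controls.

Their main result, Theorem 4.1, passes from one regression to the whole backward recursion. If the estimator has error $\varepsilon_M$ when it is given the exact value function of the next date, then the recursion has error $O(\lambda_M^{T-r}\varepsilon_M)$ at date $r$. For least squares with $K$ basis functions, $\lambda_M$ is of order $\sqrt K$ and the bound reads

$$
O\big(K^{(T-r)/2}(\gamma+K^2/\sqrt M)\big),\tag{1.1}
$$

where $\gamma$ is the approximation error of the continuation functions. If $\gamma$ decays like $K^{-s}$, this bound does not even give consistency once $T-r\ge 2s$.

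Later work avoids such powers of $K$ in special cases or under other hypotheses. For optimal stopping see Zanger (2013). For control problems, Munos and Szepesvári (2008) and Belomestny and Schoenmakers (2024) obtain bounds polynomial in the horizon and in a stability constant. Their approximation error, however, is a supremum over all value functions the algorithm could produce, and the stochastic error in the latter paper contains the factor $K^{3/2}/\sqrt M$. The mesh method of Belomestny, Schoenmakers and Zorina (2025) uses nonnegative weights built from known transition densities. Della Vecchia and Filipović (2025) combine inner simulations with kernel ridge regression and propagate the error by a one-step constant. Mhammedi, Foster and Rakhlin (2024) show that a simulator which can be restarted at visited states makes it sufficient to represent the optimal state-action value function. Their algorithm for that result is not computationally efficient.

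In this paper we keep the one-step hypothesis of BKS and the form of their estimator, and prove two results.

First, a correction of the regression responses removes the factor $\lambda_M^{T-r}$ for arbitrary weights (Theorem 4.1). It needs $O(TM)$ transitions and $O(TM)$ maximizations over the control set. For least squares, (1.1) becomes $O(\gamma+\sqrt{K/M})$ at all dates. The same bound holds for the loss of the computed strategy.

Second, a better analysis of the original recursion cannot achieve this. If the likelihood ratios have covering exponent $\nu>2$, its loss per date is at most of order $K^{1/2-1/\nu}$. This order is attained in a problem whose continuation functions all vanish (Theorem 4.4). For $\nu<2$ the loss per date is bounded.

The correction draws on known ideas. Convexity of the Bellman inequality underlies approximate linear programming (de Farias and Van Roy (2003), Desai, Farias and Moallemi (2012)) and convex Q-learning (Lu and Meyn (2023)). We also use temporal difference steps (Sutton (1988)), the row sampling of Strohmer and Vershynin (2009), and coarse-to-fine starting values as in Chow and Tsitsiklis (1991). The new point is that a subgradient step for the Bellman inequality absorbs the instability of a sufficiently small temporal difference step. Started from a regression estimate, the combined iteration needs so few updates that their inner simulations cost no more than the regression sample.

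We work in $L_2$, the case BKS use for signed weights, and do not treat their other $L_q$ norms. Our algorithm restarts the simulator for one step at some visited states. In a related offline model, Jia, Rakhlin, Sekhari and Wei (2024) show that independent trajectories alone do not allow bounds polynomial in the horizon. We do not claim that our powers of $T$ are optimal.

Section 2 fixes the setting and Section 3 describes the algorithms. The convergence results are stated in Section 4 and proved in the Appendix.

## 2 Basic setup

Let $X_0,\dots,X_T$ be a Markov chain in a Borel set $S\subset\mathbb R^d$, with a reference kernel $P^*$ from which we can simulate. Write $\mu_r$ for the law of $X_r$ and $\|\cdot\|_r$ for the norm of $L_2(\mu_r)$. The initial law may be a point mass. A control $a\in A$ changes the kernel to

$$
P^a(x,dy)=\varphi(x,y,a)P^*(x,dy),\qquad 0\le\varphi\le A_\varphi .
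$$

Note that $A_\varphi\ge1$. The aim is to maximize

$$
\mathrm E^{\mathbf a}\Big[\sum_{r<\tau}f_r(X_r,a_r)+g_\tau(X_\tau)\Big]
$$

over adapted controls $\mathbf a$ and stopping times $\tau\le T$, for bounded Borel functions $f_r,g_r$. We take $A$ compact metric, and $f_r,\varphi$ Borel and continuous in $a$. This serves only to provide measurable maximizers. The value functions satisfy $h_T=g_T$ and

$$
h_r(x)=\max\Big\{g_r(x),\ \max_{a}\big[f_r(x,a)+C_r(x,a)\big]\Big\},\qquad C_r(x,a):=P^ah_{r+1}(x).\tag{2.1}
$$

Fix $A_h>0$ with $|h_r|\le A_h$ for all $r$.

For a Borel map $\alpha:S\to A$ put $P^\alpha u(x)=P^{\alpha(x)}u(x)$. A *stability constant* is a number $\kappa\ge1$ such that

$$
\|P^{\alpha_r}\cdots P^{\alpha_{j-1}}u\|_r\le\kappa\|u\|_j\tag{2.2}
$$

for all $r<j\le T$, all such maps $\alpha_i$ and all bounded $u$. It does not depend on the regression method.

Such a constant always exists. By the Cauchy–Schwarz inequality one may take

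$$
\kappa^2=\chi^T,\qquad \chi:=\sup_{x,a}\int\varphi^2(x,y,a)P^*(x,dy)\le A_\varphi .
$$

Thus $\kappa^2$ need never exceed the factor $A_\varphi^T$ that the proof of BKS absorbs into its $O(\cdot)$. In important cases $\kappa$ is independent of $T$. If $\chi\le1+c/T$, which is the scaling of a discretized drift control, then $\kappa^2=e^c$ works. If $P^*(x,\cdot)\le c\mu_{r+1}$ for all $x$ and $r$, then $\kappa^2=cA_\varphi$ works by Jensen's inequality.

A *fan* of size $n$ at date $r$ consists of $x\sim\mu_r$ and conditionally independent $y_1,\dots,y_n\sim P^*(x,\cdot)$. We write $\mathrm E_r$ for the expectation over a fan, and

$$
\widetilde P^au:=\frac1n\sum_{j=1}^n\varphi(x,y_j,a)u(y_j).
$$

Our main theorem assumes that these averages converge at the usual rate for the true value function.

**(D)** For all $r<T$ and $n\ge1$, $\ \mathrm E_r\max_a|\widetilde P^ah_{r+1}-C_r(x,a)|^2\le D^2/n$.

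By Lemma 5.2, (D) follows from the next condition, which is of Vapnik–Červonenkis type.

**(V)** There are $N_0,\nu>0$ with the following property. For every probability measure $\pi$ on $S\times S$ and every $0<\rho\le1$, the family $\{\varphi(\cdot,\cdot,a):a\in A\}$ is covered by at most $N_0\rho^{-\nu}$ balls of $L_2(\pi)$ with radius $\rho A_\varphi$ and centres in the family.

To verify their one-step hypothesis, BKS assume such a bound for the sections $\varphi(x,\cdot,a)$. That version implies (D) in the same way. For least squares we use (V), because the responses depend on both arguments of $\varphi$.

## 3 Regression methods for control problems

### 3.1 The backward recursion

Simulate $M$ independent reference trajectories and write $\mathbf X_r=(X_r^{(1)},\dots,X_r^{(M)})$. For a function $u$, let $u(\mathbf X_r)\in\mathbb R^M$ be the vector of its values. A regression method is specified by measurable real weights $w_{r,m}(x)=w_{r,m,M}(x,\mathbf X_r)$. Let $\Phi_r(x,a)\in\mathbb R^M$ have the coordinates

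$$
w_{r,m}(x)\,\varphi(x,X^{(m)}_{r+1},a)\qquad\text{or}\qquad w_{r,m}(x)\,\varphi(X_r^{(m)},X^{(m)}_{r+1},a).\tag{3.1}
$$

The first form is used for local estimators and the second for least squares. In both cases $P^au(x)$ is estimated by $\langle\Phi_r(x,a),u(\mathbf X_{r+1})\rangle$.

The recursion analysed by BKS starts from $\check h_{T,M}=g_T$, takes an independent sample at each date, and sets

$$
\check h_{r,M}(x)=\max\Big\{g_r(x),\ \max_a\big[f_r(x,a)+\langle\Phi_r(x,a),\check h_{r+1,M}(\mathbf X_{r+1})\rangle\big]\Big\}.\tag{3.2}
$$

They also describe a variant with a second regression, which we do not consider.

The one-step error and the Euclidean size of the weights are

$$
\delta_{r,M}(x):=\max_a\big|\langle\Phi_r(x,a),h_{r+1}(\mathbf X_{r+1})\rangle-C_r(x,a)\big|,\qquad s_{r,M}(x)^2:=\sum_{m=1}^Mw_{r,m}(x)^2 .
$$

Let $\sigma_M>0$ satisfy

$$
\frac1T\sum_{r<T}\mathrm E\|s_{r,M}\|_r^2\le\sigma_M^2.\tag{3.3}
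$$

The amplification factor of BKS in $L_2$ is $\lambda_M=\max_r\sum_m(\mathrm E\|w_{r,m}\|_r^2)^{1/2}$. If the method treats the observations symmetrically, its $M$ summands are equal, and (3.3) holds with

$$
\sigma_M=\lambda_M/\sqrt M.\tag{3.4}
$$

### 3.2 The corrected algorithm

We keep the form of the estimator but treat the vectors of responses as parameters. Put

$$
B:=(A_\varphi\kappa T)^2,\qquad\vartheta:=\frac1{8B},\qquad\eta:=(100A_\varphi B)^{-2}.
$$

The algorithm runs through stages $M=1,2,4,\dots$, each with new random numbers. Stage $M$ turns the estimates $\widehat h_{r,M/2}$ into estimates $\widehat h_{r,M}$. Initially $\widehat h_{r,1/2}=0$ for $r<T$ and $\widehat h_{T,1/2}=g_T$.

**Step 1: regression sample.** Simulate one set of $M$ trajectories, to be used at all dates. Wherever $s_{r,M}(x)^2>\eta$, replace the weights by zero. Denote the resulting versions of $\Phi_r$ and $s_{r,M}$ by $\bar\Phi_r$ and $\bar s_r$, and put $\bar s_T=0$.

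A parameter is a vector $\theta=(\theta_0,\dots,\theta_{T-1})\in(\mathbb R^M)^T$. We regard $\bar\Phi_r$ as a vector in this space supported in block $r$. Define

$$
\begin{aligned}
Q_r(x,a)&=\langle\bar\Phi_r(x,a),\theta\rangle,\\
\alpha_r(x)&\in\arg\max_a\,[f_r(x,a)+Q_r(x,a)],\\
v_r(x)&=\max\{g_r(x),\ f_r(x,\alpha_r(x))+Q_r(x,\alpha_r(x))\},\\
\Psi_r(x)&=\bar\Phi_r(x,\alpha_r(x))\,\mathbf 1\{v_r(x)>g_r(x)\},
\end{aligned}
$$

with $v_T=g_T$ and $\Psi_T=0$. The starting parameter is given by $\theta^0_r=\widehat h_{r+1,M/2}(\mathbf X_{r+1})$.

**Step 2: correction.** Let $n=\lceil\eta/\sigma_M^2\rceil$. For a fan $(x;y_1,\dots,y_n)$ at date $r$, let $a^+$ maximize the residual

$$
R_r(a):=\widetilde P^av_{r+1}-Q_r(x,a),
$$

and put

$$
\rho_r^+:=\max\{R_r(a^+),0\},\qquad\rho_r^-:=\max\{-R_r(\alpha_r(x)),0\},
$$

$$
G_r:=\rho_r^+\big(\widetilde P^{a^+}\Psi_{r+1}-\bar\Phi_r(x,a^+)\big)+\vartheta\rho_r^-\,\bar\Phi_r(x,\alpha_r(x)),\tag{3.5}
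$$

$$
L_r:=\bar s_r(x)^2+\frac1n\sum_{j=1}^n\bar s_{r+1}(y_j)^2 .
$$

The first term of (3.5) is a subgradient of the convex function $\theta\mapsto(\rho_r^+)^2/2$. The second is a damped temporal difference step.

In one *round* we simulate a new trajectory $X'$ and select each date $r<T$ with probability

$$
\frac{\bar s_r(X'_r)^2+\bar s_{r+1}(X'_{r+1})^2}{2\eta}\le1 .\tag{3.6}
$$

At each selected date we complete $x=X'_r$, $y_1=X'_{r+1}$ to a fan by $n-1$ further transitions from $x$. With all $G_r$ computed at the current parameter $\theta^i$, we set

$$
\theta^{i+1}=\theta^i-\sum_{r\text{ selected}}\frac{G_r}{8A_\varphi^4L_r}.\tag{3.7}
$$

At a selected date $L_r>0$ almost surely.

**Step 3: output.** Perform $I$ rounds, where $I$ is independent of everything else and uniform on $\{0,\dots,M-1\}$. With $\theta=\theta^I$, put $\widehat h_{r,M}=v_r$. The computed strategy applies the controls $\alpha_j(X_j)$ and stops as soon as $v_j(X_j)=g_j(X_j)$. Its expected reward from state $x$ at date $r$ is denoted by $V_{r,M}(x)$.

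## 4 Convergence analysis of regression methods

We measure the error of the value functions and the loss of the strategy together:

$$
\mathcal E_M:=\max_{0\le r\le T}\max\big\{\|\widehat h_{r,M}-h_r\|_r,\ \|h_r-V_{r,M}\|_r\big\}.
$$

For a random variable $Z\ge0$ write $[Z]_p=(\mathrm EZ^p)^{1/p}$. In statements about the corrected algorithm, $M$ runs through the powers of two.

**Theorem 4.1.** *Assume (D) and (3.3). Let $p\in\{1,2\}$ and suppose that, for every $M$,*

$$
\Big[\Big(\frac1T\sum_{r<T}\|\delta_{r,M}\|_r^2\Big)^{1/2}\Big]_p\le\varepsilon_M ,\tag{4.1}
$$

*where $M\varepsilon_M$ and $M\sigma_M$ are nondecreasing. Then, with $B=(A_\varphi\kappa T)^2$,*

$$
[\mathcal E_M]_p\le26B\,\varepsilon_M+1300A_\varphi B^2(2A_h+D)\,\sigma_M+\frac{A_h}{M^2}.\tag{4.2}
$$

*In expectation, all stages up to $M$ together use at most $6TM$ transitions of $P^*$ and $10TM$ maximizations over $A$.*

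For $p=1$, condition (4.1) is, up to a constant, the one-step hypothesis of BKS in $L_2$. The monotonicity condition only excludes bounds that fall faster than $1/M$. With the choice (3.4), their conclusion $O(\lambda_M^{T-r}\varepsilon_M)$ is replaced by

$$
O\big(\varepsilon_M+\lambda_M/\sqrt M\big).
$$

The second term is dominated by the first whenever the regression problem has nondegenerate noise.

**Corollary 4.2.** *Assume (D) and (4.1) with $p=2$ and with $M\varepsilon_M$ positive and nondecreasing. Suppose that $\varphi(\cdot,\cdot,a_0)\equiv1$ for some $a_0$, and that $\operatorname{Var}(h_{r+1}(X_{r+1})\mid X_r)\ge v^2>0$ for all $r<T$. Then one may take $\sigma_M=\varepsilon_M/v$, and $[\mathcal E_M]_2=O(\varepsilon_M)$.*

Indeed, given $\mathbf X_r$, the estimator of $C_r(x,a_0)$ has variance at least $v^2s_{r,M}(x)^2$. Hence $\mathrm E\|\delta_{r,M}\|_r^2\ge v^2\,\mathrm E\|s_{r,M}\|_r^2$, which gives (3.3).

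BKS obtain equality of the one-step and global rates, in $L_1$, for nonnegative weights that sum to one. Corollary 4.2 places no restriction on the signs or the sum of the weights.

### 4.1 Convergence of global regression estimators

Let $\psi=(\psi_1,\dots,\psi_K)^\top$ be a vector of basis functions, with $K=K_M$. At date $r$ put

$$
\Gamma=\int\psi\psi^\top d\mu_r,\qquad\widehat\Gamma=\frac1M\sum_m\psi(X_r^{(m)})\psi(X_r^{(m)})^\top .
$$

We use the following conditions from Section 4.2 of BKS.

**(LS)** Uniformly in $K$ and $r$, $|\psi_k|\le A_\psi$ and $\Gamma\succeq\lambda_{\min}\mathrm{Id}$ with $\lambda_{\min}>0$. The sequence $K_M$ is nondecreasing and $K_M^2\log M=o(M)$.

If $X_0$ is deterministic, the constant function alone is used at date $0$. We take the second form in (3.1), with

$$
w_{r,m}(x)=M^{-1}\psi(x)^\top\widehat\Gamma^{-1}\psi(X^{(m)}_r)
$$

if $\widehat\Gamma\succeq\frac12\lambda_{\min}\mathrm{Id}$, and with zero weights otherwise. When the weights are not set to zero, $s_{r,M}(x)^2=\psi(x)^\top\widehat\Gamma^{-1}\psi(x)/M$. So in all cases

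$$
s_{r,M}(x)^2\le\sigma_M^2:=\frac{2A_\psi^2K}{\lambda_{\min}M}.\tag{4.3}
$$

Let $\Pi$ be the $L_2(\mu_r)$ projection on the span of the basis. Let $\gamma_M$ be a sequence, with $M\gamma_M$ nondecreasing, such that

$$
\big\|\max_a|C_r(\cdot,a)-\Pi C_r(\cdot,a)|\big\|_r\le\gamma_M,\qquad r<T.
$$

Only the true continuation functions enter this condition.

**Theorem 4.3.** *Under (V) and (LS), the corrected algorithm satisfies*

$$
[\mathcal E_M]_2\le c\Big((\kappa T)^2\gamma_M+(\kappa T)^4A_h\sqrt{K/M}\Big),
$$

*where $c$ depends only on $A_\varphi,A_\psi,\lambda_{\min},N_0,\nu$ and the sequence $(K_M)$.*

If the approximation error is $O(K^{-s})$ with $s>1/2$, then $K\asymp M^{1/(2s+1)}$ gives the classical regression rate $M^{-s/(2s+1)}$ for every $T$. If it is $O(e^{-cK^\alpha})$, we obtain the rate $(\log M)^{1/(2\alpha)}/\sqrt M$. The corresponding rate in Corollary 4.8 of BKS is $(\log M)^{(T+2)/\alpha}/\sqrt M$.

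### 4.2 The exact loss of the uncorrected recursion

Put

$$
\Lambda_K:=\begin{cases}1,&\nu<2,\\ \log(2K),&\nu=2,\\ K^{1/2-1/\nu},&\nu>2.\end{cases}
$$

**Theorem 4.4.** *Consider the recursion (3.2) with the least squares weights above.*

*(i) Under (V) and (LS), for $r<T$,*

$$
\mathrm E\|\check h_{r,M}-h_r\|_r=O\Big(\Lambda_K^{T-r-1}\big(\gamma_M+\sqrt{K/M}\big)\Big).
$$

*(ii) For each $\nu>2$ and $T\ge1$ there are a control problem and a uniformly bounded orthonormal sequence of basis functions with the following properties. Condition (V) holds with exponent $\nu$, one may take $A_\varphi=\kappa=3/2$, and $C_r\equiv0$ for all $r$. If $K_M$ satisfies (LS) and takes its values in $\{(4^k+2^k)/2:k\ge1\}$, then for all large $M$ and all $r<T$,*

$$
\mathrm E\|\check h_{r,M}-h_r\|_r\ge\frac1{12}\Big(\frac{\Lambda_K}{16}\Big)^{T-r-1}\sqrt{\frac KM}.
$$

In (ii) we have $\gamma_M=0$, so the two bounds match. Moreover $\varepsilon_M=O(\sqrt{K/M})$ and $\lambda_M=O(\sqrt K)$ there. Taking $\nu$ large shows that the exponent $T-r$ in the theorem of BKS cannot be lowered below $T-r-1$ for the recursion (3.2).

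For a concrete comparison take $\nu=4$ and $K\asymp M^{1/3}$. The error of (3.2) at date $0$ then has order $M^{(T-5)/12}$ and diverges for $T\ge6$. With the same basis, the corrected algorithm has error $O(T^4M^{-1/3})$.

## 5 Appendix

### 5.1 Proof of Theorem 4.1

Fix a stage $M$. Let $\mathcal G$ be the $\sigma$-algebra generated by the earlier stages and by the regression sample of this stage. In parts (a)–(d) we condition on $\mathcal G$.

Define $\theta^*$ by $\theta^*_r=h_{r+1}(\mathbf X_{r+1})$, and put

$$
\bar\delta_r(x):=\max_a|\langle\bar\Phi_r(x,a),\theta^*\rangle-C_r(x,a)|,\qquad\bar\delta_T:=0 .
$$

Where the weights were replaced by zero we have $\bar\delta_r\le A_h$ and $s_{r,M}>\sqrt\eta$. Therefore

$$
\bar\delta_r\le\delta_{r,M}+A_hs_{r,M}/\sqrt\eta.\tag{5.1}
$$

Also $|\bar\Phi_r|\le A_\varphi\bar s_r\le A_\varphi\sqrt\eta$. So $\bar\delta_r$ is bounded, and for fixed $\theta$ so are $Q_r$, $v_r$ and $\rho^\pm_r$.

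**(a) Residuals control the error.** Fix $\theta$. Let $V_r$ be the value of its strategy, and let $\mathcal E(\theta)$ be its error, defined like $\mathcal E_M$. Put

$$
U_r=(h_r-v_r)^+,\qquad O_r=(v_r-V_r)^+,
$$

$$
e_r^\pm(x)=\mathrm E_r[\rho_r^\pm\mid x],\qquad\Sigma^\pm=\sum_{r<T}\mathrm E_r(\rho_r^\pm)^2 .
$$

Since $\widetilde P^a$ is unbiased given $x$, we have

$$
P^av_{r+1}(x)-Q_r(x,a)\le e_r^+(x)\quad\text{for all }a,
$$

$$
Q_r(x,\alpha_r(x))-P^{\alpha_r}v_{r+1}(x)\le e_r^-(x).
$$

Let $\alpha_r^*$ attain the inner maximum in (2.1). Where $h_r=g_r$ we have $U_r=0$, and elsewhere $h_r-v_r\le P^{\alpha_r^*}h_{r+1}-Q_r(\cdot,\alpha_r^*)$. Where $v_r=g_r$ we have $O_r=0$, and elsewhere $v_r-V_r=Q_r(\cdot,\alpha_r)-P^{\alpha_r}V_{r+1}$. Hence

$$
U_r\le e_r^++P^{\alpha_r^*}U_{r+1},\qquad O_r\le e_r^-+P^{\alpha_r}O_{r+1},\qquad U_T=O_T=0 .
$$

Iterate these inequalities and apply (2.2), followed by the Jensen and Cauchy–Schwarz inequalities. This gives

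$$
\|U_r\|_r^2\le\kappa^2T\,\Sigma^+,\qquad\|O_r\|_r^2\le\kappa^2T\,\Sigma^- .\tag{5.2}
$$

As $V_r\le h_r$, both $|v_r-h_r|$ and $|h_r-V_r|$ are at most $U_r+O_r$. Thus

$$
\mathcal E(\theta)^2\le2\kappa^2T(\Sigma^++\Sigma^-).\tag{5.3}
$$

**(b) One fan.** For every $y$ and $j\le T$,

$$
\langle\Psi_j(y),\theta-\theta^*\rangle\ge v_j(y)-h_j(y)-\bar\delta_j(y).\tag{5.4}
$$

If $v_j(y)=g_j(y)$, this holds because the left side is zero and $g_j\le h_j$. Otherwise the left side is at least $(Q_j-C_j)(y,\alpha_j(y))-\bar\delta_j(y)$, and (5.4) follows from (2.1).

For a fan at date $r$ let $\xi_r=\max_a|\widetilde P^ah_{r+1}-C_r(x,a)|$ and

$$
b_r^+=\bar\delta_r(x)+\xi_r+\frac{A_\varphi}n\sum_j\bar\delta_{r+1}(y_j),\qquad
b_r^-=\bar\delta_r(x)+\xi_r+\frac{A_\varphi}n\sum_jU_{r+1}(y_j).
$$

For every $a$, the number $\langle\bar\Phi_r(x,a),\theta-\theta^*\rangle$ differs from $Q_r(x,a)-\widetilde P^ah_{r+1}$ by at most $\bar\delta_r(x)+\xi_r$. Together with (5.4) and $0\le\varphi\le A_\varphi$, this gives

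$$
\begin{aligned}
\langle\widetilde P^a\Psi_{r+1}-\bar\Phi_r(x,a),\theta-\theta^*\rangle&\ge R_r(a)-b_r^+,\\
\langle\bar\Phi_r(x,a),\theta-\theta^*\rangle&\ge-R_r(a)-b_r^- .
\end{aligned}
$$

Note that $b_r^+$ does not depend on $\theta$, while $b_r^-$ depends on it only through the underestimate $U_{r+1}$. Put

$$
\ell_r=(\rho_r^+)^2+\vartheta(\rho_r^-)^2,\qquad d_r=(b_r^+)^2+\vartheta(b_r^-)^2,\qquad F_r=\tfrac12\ell_r-d_r .
$$

Apply the two inequalities with $a=a^+$ and $a=\alpha_r(x)$ respectively, and use $t(t-b)\ge(t^2-b^2)/2$. We obtain

$$
2\langle G_r,\theta-\theta^*\rangle\ge\ell_r-d_r .\tag{5.5}
$$

The vectors $\widetilde P^a\Psi_{r+1}$ and $\bar\Phi_r(x,a)$ lie in different blocks, so their difference has squared norm at most $A_\varphi^4L_r$. Since $\vartheta\le1$, it follows that

$$
|G_r|^2\le2A_\varphi^4L_r\ell_r .\tag{5.6}
$$

If $L_r=0$, then $G_r=0$, and (5.5) shows that $F_r\le0$.

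**(c) One round.** Let $\theta'$ result from $\theta$ by (3.7). Each $G_r$ is supported in the blocks $r$ and $r+1$, so $|\sum_rt_rG_r|^2\le2\sum_rt_r^2|G_r|^2$ for any scalars $t_r$. By (5.5) and (5.6),

$$
|\theta'-\theta^*|^2\le|\theta-\theta^*|^2-\sum_{r\text{ selected}}\frac{F_r}{8A_\varphi^4L_r}.
$$

To take expectations, imagine that a full fan is drawn at every date. Both $F_r$ and $L_r$ are symmetric functions of the exchangeable variables $y_1,\dots,y_n$. We may therefore replace the selection probability (3.6) by its average over the $n$ choices of $y_1$, which is $L_r/(2\eta)$. Hence

$$
\mathrm E\Big[\mathbf 1\{r\text{ selected}\}\frac{F_r}{L_r}\Big]=\frac{\mathrm E_r[F_r\mathbf 1\{L_r>0\}]}{2\eta}\ge\frac{\mathrm E_rF_r}{2\eta}.
$$

The same identity for $|F_r|$ shows integrability. Consequently

$$
\mathrm E\big[|\theta'-\theta^*|^2\mid\mathcal G,\theta\big]\le|\theta-\theta^*|^2-\frac1{16A_\varphi^4\eta}\sum_{r<T}\mathrm E_rF_r .\tag{5.7}
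$$

**(d) Absorbing the temporal difference error.** Let $\mathcal N=\sum_r\mathrm E_r(b_r^+)^2$, which does not depend on $\theta$. We have $\bar\delta_r(x)+\xi_r\le b_r^+$, and each $y_j$ has law $\mu_{r+1}$. The first bound in (5.2) therefore yields

$$
\sum_r\mathrm E_r(b_r^-)^2\le2\mathcal N+2A_\varphi^2\sum_r\|U_{r+1}\|_{r+1}^2\le2\mathcal N+2B\,\Sigma^+ .
$$

Since $2\vartheta B=1/4$ and $\vartheta\le1/8$, we get

$$
\sum_r\mathrm E_rF_r\ge\frac14\Sigma^++\frac\vartheta2\Sigma^--\frac54\mathcal N\ge\frac{A_\varphi^2T}{32B^2}\,\mathcal E(\theta)^2-\frac54\mathcal N,
$$

where the last step uses (5.3).

Insert this in (5.7) and sum over $M$ rounds. By induction all expectations involved are finite. As $I$ is uniform and independent,

$$
\mathrm E[\mathcal E_M^2\mid\mathcal G]\le40B^2\frac{\mathcal N}{A_\varphi^2T}+512A_\varphi^2B^2\eta\,\frac{|\theta^0-\theta^*|^2}{TM}.\tag{5.8}
$$

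By the choice of $\eta$, the coefficient $512A_\varphi^2B^2\eta$ is less than $1/16$.

**(e) From stage to stage.** Put $\mathcal E_{1/2}:=A_h$. The regression sample is independent of the earlier stages. Given those stages, $|\theta^0-\theta^*|^2$ therefore has expectation

$$
M\sum_{r=1}^T\|\widehat h_{r,M/2}-h_r\|_r^2\le TM\,\mathcal E_{M/2}^2 .
$$

By Minkowski's inequality and (D),

$$
\sqrt{\mathcal N/T}\le(1+A_\varphi)\Big(\frac1T\sum_{r<T}\|\bar\delta_r\|_r^2\Big)^{1/2}+\frac D{\sqrt n}.
$$

Now (5.1), (4.1), (3.3) and $n\ge\eta/\sigma_M^2$ give

$$
A_\varphi^{-1}\big[\sqrt{\mathcal N/T}\big]_p\le2\varepsilon_M+(2A_h+D)\sigma_M/\sqrt\eta .
$$

For $p\le2$ and any $\sigma$-algebra $\mathcal H$ we have $[Z]_p\le\big[\mathrm E[Z^2\mid\mathcal H]^{1/2}\big]_p$. Taking square roots in (5.8) and using this inequality twice, we find

$$
[\mathcal E_M]_p\le\zeta_M+\tfrac14[\mathcal E_{M/2}]_p,\qquad\zeta_M:=13B\varepsilon_M+650A_\varphi B^2(2A_h+D)\sigma_M .
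$$

The monotonicity assumption implies $\zeta_{M/2^i}\le2^i\zeta_M$. Iteration gives $[\mathcal E_M]_p\le2\zeta_M+A_h/(4M^2)$, which proves (4.2).

**(f) Cost.** By (3.3) and (3.6), the expected number of selected dates in a round is at most $T\sigma_M^2/\eta$. Each of them needs $n-1\le\eta/\sigma_M^2$ further transitions. A round thus uses at most $2T$ transitions in expectation, and stage $M$ at most $3TM$.

The starting parameter needs at most $TM$ maximizations, and a selected date needs at most $(n-1)+3$. This makes at most $5TM$ in expectation for the stage. Summing over the stages at most doubles both counts. ∎

### 5.2 Proof of Theorem 4.3

By Theorem 4.1, (4.3) and Lemma 5.2, it suffices to prove

$$
\mathrm E\|\delta_{r,M}\|_r^2\le c(\gamma_M^2+A_h^2K/M).\tag{5.9}
$$

By scaling we may assume $A_h=1$. Fix $r$ and write $w_m=w_{r,m}$, $x_m=X_r^{(m)}$ and $x'_m=X^{(m)}_{r+1}$.

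Let $\Omega_0$ be the event that $\widehat\Gamma-\Gamma$ has spectral norm at most $\lambda_{\min}/2$. Hoeffding's inequality for the $K^2$ entries, together with (LS), gives

$$
\mathrm P(\Omega_0^c)\le2K^2e^{-M/(cK^2)}\le c/M^2.\tag{5.10}
$$

By (4.3) we always have $\delta_{r,M}\le1+A_\varphi\sum_m|w_m|\le c\sqrt K$. So $\Omega_0^c$ contributes at most $cK/M^2$ to (5.9).

On $\Omega_0$ the weights reproduce the span of the basis. With $\Delta_a=C_r(\cdot,a)-\Pi C_r(\cdot,a)$, the estimation error at $(x,a)$ equals

$$
\sum_mw_m(x)\big(\varphi(x_m,x'_m,a)h_{r+1}(x'_m)-C_r(x_m,a)\big)+\sum_mw_m(x)\Delta_a(x_m)-\Delta_a(x).
$$

Apply Lemma 5.2 conditionally on $\mathbf X_r$. It shows that the squared supremum over $a$ of the first term has expectation at most $cK/M$. The last term contributes at most $\gamma_M^2$.

The middle term is $\psi(x)^\top\widehat\Gamma^{-1}M^{-1}\sum_m\psi(x_m)\Delta_a(x_m)$. Its square is at most

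$$
cK\sum_{k=1}^KZ_k^2,\qquad Z_k:=\max_a\Big|\frac1M\sum_m\psi_k(x_m)\Delta_a(x_m)\Big|.
$$

The summands in $Z_k$ are centred, because $\Delta_a$ is orthogonal to the basis.

Let $\widehat\mu$ be the empirical measure of $\mathbf X_r$, and put $\pi(dx,dy)=\frac12(\mu_r+\widehat\mu)(dx)P^*(x,dy)$. Since $\|\Pi u\|_\infty\le c\sqrt K\|u\|_r$, we have

$$
\|\Delta_a-\Delta_{a'}\|_{L_2(\widehat\mu)}\le c\sqrt K\,\|\varphi(\cdot,\cdot,a)-\varphi(\cdot,\cdot,a')\|_{L_2(\pi)}.
$$

By (V), the family $\{\Delta_a\}$ thus contains a $1/M$-net for $L_2(\widehat\mu)$ with at most $cM^{2\nu}$ elements. Symmetrize by Theorem 5.1(a), and apply Theorem 5.1(b) to this net. The result is

$$
\mathrm EZ_k^2\le\frac{c\log(2M)}M\,\mathrm E\int\max_a\Delta_a^2\,d\widehat\mu+\frac c{M^2}\le c\Big(\frac{\gamma_M^2\log(2M)}M+\frac1{M^2}\Big).
$$

As $K^2\log(2M)\le cM$, the middle term contributes at most $c(\gamma_M^2+1/M)$. This proves (5.9). ∎

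### 5.3 Proof of Theorem 4.4

We keep the notation $w_m,x_m,x'_m,\Omega_0$ of Section 5.2.

**Part (i).** We use the chaining argument behind the Rademacher–Menshov inequality. Define $W:\mathbb R^M\to L_2(\mu_r)$ by $Wz=\sum_mw_mz_m$, and let $\beta=\sqrt M\,\|W\|$. By (4.3),

$$
|Wz(x)|\le c\sqrt{K/M}\,|z|.\tag{5.11}
$$

On $\Omega_0$ we have $\Gamma\preceq2\widehat\Gamma$. Since the least squares fit is an orthogonal projection for the empirical norm, $\beta^2\le2$ there. With (5.10) and (5.11) this gives $\mathrm E\beta^2\le c$.

Let $e=(\check h_{r+1,M}-h_{r+1})(\mathbf X_{r+1})$ and $z(a)=(\varphi(x_m,x'_m,a)e_m)_m$. Then

$$
|\check h_{r,M}-h_r|\le\delta_{r,M}+\max_a|Wz(a)|.
$$

Suppose $e\ne0$, and apply (V) to the measure with masses $e_m^2/|e|^2$ at the points $(x_m,x'_m)$. For each $j\ge0$ the set $\{z(a)\}$ then contains a net $\mathcal Z_j$ of radius $2^{-j}A_\varphi|e|$ with at most $N_0 2^{j\nu}$ points.

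Let $J\ge0$ be the least integer with $2^{J\nu}\ge K$. Link each $z(a)$ to a nearest point of $\mathcal Z_J$, each point of $\mathcal Z_j$ with $j\ge1$ to a nearest point of $\mathcal Z_{j-1}$, and each point of $\mathcal Z_0$ to the origin.

At most $N_02^{j\nu}$ links start in $\mathcal Z_j$, and each has length at most $2^{1-j}A_\varphi|e|$. Bound the maximum of their images under $W$ by the square root of the sum of squares. For the link from $z(a)$ to $\mathcal Z_J$ use (5.11). This yields

$$
\big\|\max_a|Wz(a)|\big\|_r\le\frac{c|e|}{\sqrt M}\Big(\beta\sum_{j=0}^J2^{j(\nu/2-1)}+2^{-J}\sqrt K\Big)\le c(1+\beta)\Lambda_K\frac{|e|}{\sqrt M}.
$$

The sample at date $r$ is independent of $\check h_{r+1,M}$. The conditional Cauchy–Schwarz inequality therefore gives

$$
\mathrm E\|\check h_{r,M}-h_r\|_r\le\mathrm E\|\delta_{r,M}\|_r+c\Lambda_K\,\mathrm E\|\check h_{r+1,M}-h_{r+1}\|_{r+1}.
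$$

The error at date $T$ is zero, so (i) follows from (5.9).

**Part (ii): the problem.** Use binary digits to write a point of $[0,1)$ as $x=(b,t,z)$, with $b,t\in\{-1,1\}$ and $z\in\{0,1\}^{\mathbb N}$. Under the reference measure let $X_0,\dots,X_T$ be independent with the uniform law $\mu$. Digits are added modulo two. Put

$$
\omega_k(z)=(-1)^{z_1z_2+\dots+z_{2k-1}z_{2k}}.
$$

This is the standard bent function (Rothaus (1976)). For $\xi\in\{0,1\}^{2k}$ it satisfies

$$
\int\omega_k(z)(-1)^{\xi\cdot z}\,d\mu=2^{-k}\omega_k(\xi).\tag{5.12}
$$

One checks this directly for $k=1$ and then takes products.

The controls are the pairs $(k,u)$ with $k\ge1$ and $u\in\{0,1\}^{2k}$, together with a limit point $a_0$ as $k\to\infty$. Set $\varphi(\cdot,\cdot,a_0)=1$ and

$$
\varphi(x,x',(k,u))=1+\beta_k\,\omega_k(z+u)\,b',\qquad\beta_k:=\tfrac12\,4^{-k/\nu}.
$$

A likelihood ratio with $\beta_k\le\rho$ is uniformly within $\rho$ of $1$. The number of the others is at most $\frac43(2\rho)^{-\nu}$. So (V) holds with $N_0=2$. Since $P^a(x,\cdot)\le\frac32\mu$, we may take $A_\varphi=\kappa=3/2$.

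Let $f_r=0$ and $g_r=0$ for $r<T$, and let $g_T(x)=t$. Then $C_r\equiv0$ and $h_r\equiv0$ for all $r<T$.

The basis functions are

$$
\psi_\xi(x)=\sqrt2\,\mathbf 1\{b=1\}(-1)^{\xi\cdot z},\qquad\xi\in\Xi_k:=\{\xi\in\{0,1\}^{2k}:\omega_k(\xi)=1\}.
$$

They are orthonormal, so $\lambda_{\min}=1$. The families increase with $k$ when $\xi$ is padded with zeros. By (5.12) at $\xi=0$, their number is $K=(4^k+2^k)/2$.

For $r<T$ the function $\check h_{r,M}$ is nonnegative and vanishes on $\{b=-1\}$. Put $H_r=\int\check h_{r,M}\,d\mu$, which is at most $\|\check h_{r,M}-h_r\|_r$. By (5.10) we may assume $\mathrm P(\Omega_0)\ge1/2$.

**The first regression creates an error.** The control $a_0$ gives

$$
\check h_{T-1,M}(x)\ge Y(x)^+,\qquad Y(x):=\sum_mw_m(x)t'_m .
$$

Given $\mathbf X_{T-1}$, the $t'_m$ are independent symmetric signs. With $s=s_{T-1,M}(x)$, the conditional moments satisfy $\mathrm EY^2=s^2$ and $\mathrm EY^4\le3s^4$. Hölder's inequality and symmetry give $\mathrm EY^+\ge s/(2\sqrt3)$.

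On $\Omega_0$ and for $b=1$ we have $s^2\ge\frac23|\psi(x)|^2/M=4K/(3M)$. Hence

$$
\mathrm EH_{T-1}\ge\tfrac1{12}\sqrt{K/M}.\tag{5.13}
$$

**Each further regression amplifies it.** Let $r\le T-2$, and write $x_m=(b_m,t_m,z^{(m)})$. At the point $x=(b,t,z)$, bound the maximum in (3.2) from below by the control $(k,(z_1,\dots,z_{2k}))$. Since $b'\check h_{r+1,M}(x')=\check h_{r+1,M}(x')$, we obtain

$$
\mathrm E[H_r\mid\mathbf X_r,\check h_{r+1,M}]\ge H_{r+1}\sum_m\int w_m(x)\big(1+\beta_k\omega_k(z^{(m)}+z)\big)\,\mu(dx).\tag{5.14}
$$

On $\Omega_0$ we have $\sum_mw_m(x)=\mathbf 1\{b=1\}\ge0$. Indeed, this indicator lies in the span, and $w_m=0$ when $b_m=-1$.

When $b_m=1$, identity (5.12) and the definition of $\Xi_k$ give

$$
\int\psi(x)\,\omega_k(z^{(m)}+z)\,\mu(dx)=2^{-k-1}\psi(x_m).
$$

Therefore, on $\Omega_0$,

$$
\sum_m\int w_m(x)\,\omega_k(z^{(m)}+z)\,\mu(dx)=\frac{2^{-k-1}}M\sum_m\psi(x_m)^\top\widehat\Gamma^{-1}\psi(x_m)=2^{-k-1}K .
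$$

From $4^k/2\le K\le4^k$ we get $\beta_k2^{-k-1}K\ge\Lambda_K/8$. The event $\Omega_0$ is independent of $H_{r+1}$, and $H_r\ge0$ on its complement. So (5.14) yields

$$
\mathrm EH_r\ge\frac{\Lambda_K}{16}\,\mathrm EH_{r+1}.
$$

Together with (5.13), this proves (ii). ∎

### 5.4 Tools from the theory of empirical processes

We use two standard inequalities; see van der Vaart and Wellner (1996), Sections 2.2 and 2.3. Let $\epsilon_1,\dots,\epsilon_n$ be independent symmetric signs, independent of everything else.

**Theorem 5.1.** *(a) (Symmetrization.) For independent bounded processes $Y_1,\dots,Y_n$ on $A$ with continuous paths,*

$$
\mathrm E\sup_a\Big|\sum_m\big(Y_m(a)-\mathrm EY_m(a)\big)\Big|^2\le4\,\mathrm E\sup_a\Big|\sum_m\epsilon_mY_m(a)\Big|^2 .
$$

*(b) (Dudley's bound.) Let $\mathcal Z\subset\mathbb R^n$ lie in the ball of radius $R$ about the origin, and let $N(t)$ be its Euclidean covering number at radius $t$. Then, with a universal constant $c$,*

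$$
\Big(\mathrm E\sup_{z\in\mathcal Z}\Big|\sum_m\epsilon_mz_m\Big|^2\Big)^{1/2}\le c\int_0^R\sqrt{\log(2N(t))}\,dt .
$$

*For finite $\mathcal Z$ the right side is at most $cR\sqrt{\log(2|\mathcal Z|)}$.*

**Lemma 5.2.** *Assume (V). Let $Z_1,\dots,Z_n$ be independent random points of $S\times S$, and let $Y_m(a)=u_m(Z_m)\varphi(Z_m,a)$ for Borel functions with $|u_m|\le b_m$. Then*

$$
\mathrm E\sup_a\Big|\sum_m\big(Y_m(a)-\mathrm EY_m(a)\big)\Big|^2\le c_0^2A_\varphi^2\sum_mb_m^2,
$$

*where $c_0$ depends only on $N_0$ and $\nu$. In particular, (D) holds with $D=c_0A_\varphi A_h$.*

*Proof.* Symmetrize and condition on the $Z_m$. The vectors $(Y_m(a))_m$ lie in the ball of radius $R=A_\varphi(\sum_mu_m(Z_m)^2)^{1/2}$. If $R>0$, apply (V) to the measure with masses proportional to $u_m(Z_m)^2$ at the points $Z_m$. This gives $N(\rho R)\le N_0\rho^{-\nu}$, so the bound in Theorem 5.1(b) is at most a constant times $R$.

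For (D), condition on $x$ and take $Z_m=(x,y_m)$ and $u_m(x,y)=h_{r+1}(y)/n$. ∎

## References

D. Belomestny, A. Kolodko and J. Schoenmakers (2009). Regression methods for stochastic control problems and their convergence analysis. WIAS Preprint 1392, whose numbering we use. Published in *SIAM J. Control Optim.*, **48** (2010), 3562–3588.

D. Belomestny and J. Schoenmakers (2024). Primal-dual regression approach for Markov decision processes with general state and action spaces. *SIAM J. Control Optim.*, **62**; arXiv:2210.00258.

D. Belomestny, J. Schoenmakers and V. Zorina (2025). Weighted mesh algorithms for general Markov decision processes: Convergence and tractability. *J. Complexity*, **88**, 101932.

C.-S. Chow and J. Tsitsiklis (1991). An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Trans. Automat. Control*, **36**, 898–914.

D. P. de Farias and B. Van Roy (2003). The linear programming approach to approximate dynamic programming. *Oper. Res.*, **51**, 850–865.

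A. Della Vecchia and D. Filipović (2025). Error propagation in dynamic programming: From stochastic control to American option pricing. arXiv:2509.20239.

V. Desai, V. Farias and C. Moallemi (2012). Approximate dynamic programming via a smoothed linear program. *Oper. Res.*, **60**, 655–674.

Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

F. Longstaff and E. Schwartz (2001). Valuing American options by simulation: a simple least-squares approach. *Rev. Financ. Stud.*, **14**, 113–147.

F. Lu and S. Meyn (2023). Convex Q learning in a stochastic environment: Extended version. arXiv:2309.05105.

Z. Mhammedi, D. Foster and A. Rakhlin (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.

R. Munos and Cs. Szepesvári (2008). Finite-time bounds for fitted value iteration. *J. Mach. Learn. Res.*, **9**, 815–857.

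O. Rothaus (1976). On "bent" functions. *J. Combin. Theory Ser. A*, **20**, 300–305.

T. Strohmer and R. Vershynin (2009). A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, **15**, 262–278.

R. Sutton (1988). Learning to predict by the methods of temporal differences. *Machine Learning*, **3**, 9–44.

J. Tsitsiklis and B. Van Roy (2001). Regression methods for pricing complex American-style options. *IEEE Trans. Neural Netw.*, **12**, 694–703.

A. van der Vaart and J. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

D. Zanger (2013). Quantitative error estimates for a least-squares Monte Carlo algorithm for American option pricing. *Finance Stoch.*, **17**, 503–534.
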